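\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\mL}{\mathcal{L}}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\title{\Large A Short Proof of Linear Convergence for\\ Targeting Problems with Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A firm that personalizes marketing actions under volume and fairness requirements must solve a large linear program whose variables lie between zero and one. Lu, Simester and Zhu proved that a restarted primal-dual method, PDLP, comes within distance $\varepsilon$ of an optimal solution of this program in $O(\log(1/\varepsilon))$ iterations. We give a short, self-contained proof of their theorem. The main step is to show that the normalized duality gap is sharp. We do this in one paragraph, by testing the gap in the direction of one corner of a box. What remains is an inequality between an affine function and a convex function, which only has to be checked at finitely many points. The proof needs no exact penalty, no separate analysis of the primal and dual problems, and no imported error bound or convergence theorem. It extends to arbitrary polyhedral domains, and gives an explicit iteration bound for integer data.

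\medskip
\noindent\emph{\textbf{Keywords}}: Targeting, linear programming, PDHG, restarts, sharpness
\end{abstract}

\section{Introduction}\label{sec:intro}

Firms that tailor marketing actions to individual customers rarely have a free hand. Budgets limit how many offers go out, and fairness rules limit how differently two segments may be treated. \citet{LSZ} write this decision as a linear program, and solve instances with over two million customers using PDLP, a restarted form of the Primal-Dual Hybrid Gradient method (PDHG).

Their main guarantee is that the method converges linearly from any starting point.\footnote{This is Theorem 2 in the December 2023 version of their paper, whose numbering we use. Their Theorem 1 counts the operations in one iteration, and is not our subject.} The decision variables are probabilities, so they are bounded on both sides, while the earlier guarantee of \citet{AHLL} was stated for one-sided bounds. The difficulty is to establish \emph{sharpness}: on bounded sets, the quantity that triggers restarts must be at least a constant times the distance to the optimal set.

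The original proof reaches sharpness in stages. It bounds the distance to the feasible region, deduces that a penalty function is exact, splits the gap at the optimal value, and bounds the primal and dual parts separately. It invokes the error bound for convex piecewise linear functions three times, and then cites \citet{AHLL} for convergence.

We replace these stages with one observation. Place the iterates in a box, and compare them with the points of a slightly larger box. Once the signs of the reduced costs and the slacks are fixed, the best comparison point is a fixed corner. The gap against that corner is affine, and it vanishes only at optimal solutions. Since the distance to the optimal set is convex, it is enough to compare the two at the vertices of a polytope. We also prove the standard PDHG estimates in full, so that the whole argument, from the update rule to the iteration count, takes about two pages.

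Section~\ref{sec:review} identifies what we take from earlier work. Section~\ref{sec:problem} sets up the problem, Section~\ref{sec:algorithm} states the algorithm and its guarantee, and Section~\ref{sec:conclusion} concludes. The proof is in Appendix~\ref{app:proof}.

\section{Related Literature}\label{sec:review}

Our argument builds on two lines of research, one on PDHG and one on error bounds.

\subsection{PDHG Optimization Methods}

The convergence theory of PDHG begins with \citet{CP11}. The matrix norm and the one-step inequality that we use come from \citet{HY} and \citet{CP16}. \citet{AHLL} introduced the normalized duality gap and the restart rule, and \citet{PDLP} developed them into a solver. Our Lemma~\ref{lem:pdhg} and our final iteration count are condensed from \citet[Propositions 1, 2 and 4, and Theorem 2]{AHLL}, and we claim no novelty for them.

Other analyses of restarted PDHG rest on a smoothed gap \citep{Fercoq} or on the geometry of level sets \citep{XF}. \citet{LY} analyze a different algorithm, which uses Halpern iterations and restarts on the fixed-point residual. \citet{Hinder} obtains explicit bounds for totally unimodular programs in standard form.

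\subsection{Sharpness and Error Bounds}

For programs in standard form, \citet{AHLL} prove sharpness by bounding each part of the KKT residual by the normalized gap, and then applying the theorem of \citet{Hoffman}. For two-sided bounds, \citet{LSZ} take the route described in Section~\ref{sec:intro}. Like them, we bound the normalized gap from below by a piecewise linear function.

The idea of proving an error bound by inspecting vertices is not ours. \citet[Lemma 3]{GPS} use it for the ordinary duality gap of a matrix game, and \citet{Wei} note that it extends to games over polytopes. The closest recent work is \citet[Appendix A.1]{DL}, who use it for reformulations of PDLP problems in which the dual variables lie in a box. They split the gap at the optimal value, and treat a primal and a dual value polytope.

In the targeting problem the dual domain is unbounded, and the ordinary gap is infinite at every infeasible policy. Capping the dual variables amounts to penalizing the constraints, and this raises the question of whether the penalty is exact. Our contribution is the use of two nested boxes, which avoids that question, and lets a single vertex check handle the primal and dual variables together.

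\section{Constraints and Problem Setup}\label{sec:problem}

Let $x\in\mathbb{R}^W$ list the probability that each customer receives each action, and let $-p$ list the incremental profits. The volume, similarity and targeting constraints of \citet{LSZ} are linear inequalities, so their problem has the form
\begin{equation}\label{eq:lp}
\min_x\ p^\top x \quad\text{s.t.}\quad Gx\le h,\quad x\in X=[0,1]^W .
\end{equation}
We allow any $G\in\mathbb{R}^{L\times W}$, $h$ and $p$ for which \eqref{eq:lp} is feasible. With $Y=\mathbb{R}^L_+$, the primal-dual form is
\begin{equation}\label{eq:pd}
\min_{x\in X}\max_{y\in Y}\ \mL(x,y)=p^\top x-h^\top y+y^\top Gx .
\end{equation}
We use two textbook facts about linear programming \citep[Chapters 2 and 4]{BT}. A nonempty polytope (a bounded polyhedron) is the convex hull of its finitely many vertices. Also, because \eqref{eq:lp} has an optimal solution, \eqref{eq:pd} has a saddle point, and the $x$-part of every saddle point solves \eqref{eq:lp}.

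Write $Z=X\times Y$. For $z=(x,y)$ and $u=(\tx,\ty)$, the gap of $z$ against $u$ is
\begin{equation}\label{eq:gap}
\Delta(z,u)=\mL(x,\ty)-\mL(\tx,y)=F(z)^\top(z-u),
\qquad F(z)=\begin{pmatrix}p+G^\top y\\ h-Gx\end{pmatrix}.
\end{equation}
The first expression shows that $\Delta$ is affine in each argument, and that $\Delta(z,u)=-\Delta(u,z)$. The second shows that
\begin{equation}\label{eq:scale}
\Delta\bigl(z,\,z+\theta(u-z)\bigr)=\theta\,\Delta(z,u).
\end{equation}
The set of saddle points is
\[
Z^*=\{z\in Z:\ \Delta(z,u)\le 0\text{ for all }u\in Z\},
\]
which is closed and convex. Fix any norm $\|\cdot\|$ on $\mathbb{R}^{W+L}$. The distance $d(z)=\min_{z^*\in Z^*}\|z-z^*\|$ is then a convex function of $z$.

\section{Algorithm and Theoretical Guarantees}\label{sec:algorithm}

Given step-sizes $\eta,\tau>0$, one PDHG iteration maps $z=(x,y)$ to $z^+=(x^+,y^+)$ by two Euclidean projections:
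\begin{equation}\label{eq:pdhg}
x^+=\proj_X\bigl(x-\eta p-\eta G^\top y\bigr),\qquad
y^+=\proj_Y\bigl(y-\tau h+\tau G(2x^+-x)\bigr).
\end{equation}
Algorithm~\ref{alg} averages these iterates, and restarts from the average once the normalized duality gap has halved. Appendix~\ref{app:details} gives the exact test. The first outer loop has no earlier gap to compare with, so its length $t_0$ is an input, as in \citet{AHLL}.

\begin{algorithm}[ht]
\caption{The PDLP Algorithm}\label{alg}
\begin{algorithmic}
\State \textbf{Input}: any $z^{0,0}\in\mathbb{R}^{W+L}$ and any integer $t_0\ge1$.
\For{$n=0,1,2,\dots$}
\State $t\gets0$;
\Repeat
\State $t\gets t+1$;\quad $z^{n,t}\gets \mathrm{PDHG}(z^{n,t-1})$;\quad $\bar z^{n,t}\gets\frac1t\sum_{i=1}^t z^{n,i}$;
\Until{($n=0$ and $t=t_0$) or ($n\ge1$ and \eqref{eq:restart} holds)}
\State $z^{n+1,0}\gets\bar z^{n,t}$;
\EndFor
\end{algorithmic}
\end{algorithm}

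We can now state the theorem of \citet{LSZ}.

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:lp} is feasible and $\eta\tau\|G\|_2^2<1$. For every starting point there is an integer $t^*$ such that, for all $n\ge1$, outer loop $n$ ends within $t^*$ iterations and
\[
d(z^{n,0})\le 2^{-n}\,t^*\,d(z^{0,0}).
\]
Hence Algorithm~\ref{alg} finds a point within distance $\varepsilon$ of an optimal solution of \eqref{eq:pd} in at most
\[
t_0+t^*\log_2\bigl(1+t^*d(z^{0,0})/\varepsilon\bigr)=O(\log(1/\varepsilon))
\]
PDHG iterations.
\end{theorem}

The original statement leaves its hypotheses implicit. Feasibility is assumed in its proof, and fixed step-sizes with $\eta\tau\|G\|_2^2\le1$ are required by the results of \citet{AHLL} that the proof cites. We cover the case of equality in Appendix~\ref{app:ext}. As in the original, the constant depends on the problem, the step-sizes, the norm and the starting point. Neither proof covers the adaptive step-size heuristic in the PDLP software.

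The proof bounds the normalized gap from both sides. At the start of a loop, the gap is at least $\alpha\,d(z^{n,0})$ (Theorem~\ref{thm:sharp}). After $t$ iterations, it is at most $C\,d(z^{n,0})/t$ (Lemma~\ref{lem:pdhg}). So it has halved by the time $t$ reaches $2C/\alpha$.

\section{Conclusion}\label{sec:conclusion}

Two-sided bounds need no special treatment in the analysis of PDLP. Sharpness holds because the gap against a fixed point is affine, the distance to the optimal set is convex, and finitely many comparison points suffice on a bounded region. The same reasoning applies if a firm moves other linear constraints, such as a limit on the number of offers per customer, into the set $X$ (Appendix~\ref{app:ext}).

Our constant is determined by the worst vertex, so it may be far too pessimistic for a given campaign. Bounds that reflect the structure of similarity constraints, and guarantees for adaptive step-sizes, are natural topics for further work.

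\newpage
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\section*{Appendix}

\subsection{Details of Algorithm~\ref{alg}}\label{app:details}

\begin{definition}[\citealp{AHLL}]
For $z\in Z$ and $r>0$, the normalized duality gap is
\[
\rho_r(z)=\frac1r\max\{\Delta(z,u):\ u\in Z,\ \|u-z\|\le r\}.
\]
For $r=0$, set $\rho_0(z)=\limsup_{r\downarrow0}\rho_r(z)$.
\end{definition}

For $n\ge1$, let $\mu_n=\rho_{\|z^{n,0}-z^{n-1,0}\|}(z^{n,0})$. Outer loop $n$ ends at the first $t$ with
\begin{equation}\label{eq:restart}
\rho_{\|\bar z^{n,t}-z^{n,0}\|}(\bar z^{n,t})\le\tfrac12\,\mu_n .
\end{equation}
At that moment the left side is $\mu_{n+1}$, so $\mu_{n+1}\le\mu_n/2$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We begin with sharpness. The following statement includes Theorem 3 of \citet{LSZ}. Let $Z_R$ denote the box $X\times[0,R]^L$.

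\begin{theorem}\label{thm:sharp}
For all $R,D>0$ there is $\alpha>0$ such that $\rho_r(z)\ge\alpha\,d(z)$ for all $z\in Z_R$ and $0\le r\le D$.
\end{theorem}

\begin{proof}
We may enlarge $D$ so that it is at least the diameter of $Z_{R+1}$. For each coordinate $i$, impose either $F_i(z)\ge0$ or $F_i(z)\le0$. These choices cover $Z_R$ by finitely many polytopes, so it suffices to find $\alpha$ for one of them, say $P\ne\emptyset$. Let $v$ be the corner of the larger box $Z_{R+1}$ whose $i$th coordinate is at its lower bound if we imposed $F_i\ge0$, and at its upper bound otherwise. By \eqref{eq:gap},
\[
\Delta(z,v)=\max_{u\in Z_{R+1}}\Delta(z,u)\ \ge\ \Delta(z,z)=0\qquad\text{for all }z\in P .
\]
The inequality is strict if $z\notin Z^*$. Indeed, some $u\in Z$ then has $\Delta(z,u)>0$, and a short step from $z$ toward $u$ stays in $Z_{R+1}$ and has positive gap by \eqref{eq:scale}. Hence there is $c>0$ such that
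\begin{equation}\label{eq:vertex}
\Delta(z,v)\ge c\,d(z)
\end{equation}
at each of the finitely many vertices $z$ of $P$. The left side is affine in $z$ and the right side is convex, so \eqref{eq:vertex} holds on all of $P$. Finally, for $z\in P$ and $0<r\le D$, the point $z+\frac rD(v-z)$ lies in $Z$ within distance $r$ of $z$. By \eqref{eq:scale},
\[
\rho_r(z)\ge\frac{\Delta(z,v)}{D}\ge\frac cD\,d(z).
\]
Letting $r\downarrow0$ covers $r=0$.
\end{proof}

Next is the standard upper bound. Put
\[
M=\begin{pmatrix}I/\eta&-G^\top\\-G&I/\tau\end{pmatrix},\qquad \|z\|_M=\sqrt{z^\top Mz}.
\]
The Schur complement $I/\tau-\eta GG^\top$ is positive definite, so $\|\cdot\|_M$ is a norm. Choose $a,b>0$ with $\|z\|\le a\|z\|_M$ and $\|z\|_M\le b\|z\|$ for all $z$, and let $C=2b^2(1+ab)$.

\begin{lemma}\label{lem:pdhg}
Let $z^1,z^2,\dots$ be the PDHG iterates from any point $z^0$, and let $\bar z^t=\frac1t\sum_{i=1}^tz^i$. For all $t\ge1$ and $z^*\in Z^*$,
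\[
\text{\rm(i)}\ \ \|\bar z^t-z^*\|_M\le\|z^0-z^*\|_M,
\qquad
\text{\rm(ii)}\ \ \rho_{\|\bar z^t-z^0\|}(\bar z^t)\le\frac Ct\,d(z^0).
\]
\end{lemma}

\begin{proof}
Let $u=(\tx,\ty)\in Z$. The optimality conditions for the projections in \eqref{eq:pdhg} are
\begin{align*}
\bigl[\,p+G^\top y+(x^+-x)/\eta\,\bigr]^\top(\tx-x^+)&\ge0,\\
\bigl[\,h-G(2x^+-x)+(y^+-y)/\tau\,\bigr]^\top(\ty-y^+)&\ge0 .
\end{align*}
The bracketed vectors are the two blocks of $F(z^+)+M(z^+-z)$. Adding the inequalities gives
\[
2\Delta(z^+,u)\le2(z^+-z)^\top M(u-z^+)=\|z-u\|_M^2-\|z^+-u\|_M^2-\|z^+-z\|_M^2 .
\]
Drop the last term and sum over the first $t$ steps. Since $\Delta(\cdot,u)$ is affine,
\begin{equation}\label{eq:sum}
2t\,\Delta(\bar z^t,u)+\|z^t-u\|_M^2\le\|z^0-u\|_M^2 .
\end{equation}
We have $\bar z^t\in Z$, so $\Delta(\bar z^t,z^*)=-\Delta(z^*,\bar z^t)\ge0$. Taking $u=z^*$ therefore gives $\|z^t-z^*\|_M\le\|z^0-z^*\|_M$ for every $t$, and (i) follows by averaging.

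For (ii), let $r=\|\bar z^t-z^0\|$. Applying (i) to a point of $Z^*$ nearest to $z^0$ gives $r\le(1+ab)\,d(z^0)$. If $s\ge r$ and $s>0$, every $u$ within distance $s$ of $\bar z^t$ has $\|z^0-u\|_M\le2bs$. So \eqref{eq:sum} gives $\rho_s(\bar z^t)\le2b^2s/t$. Take $s=r$, or let $s\downarrow0$ if $r=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $z^*\in Z^*$. By Lemma~\ref{lem:pdhg}(i), every restart point lies in the ball
\[
B=\{z:\ \|z-z^*\|_M\le\|z^{0,0}-z^*\|_M\},
\]
and for $n\ge1$ it also lies in $Z$. Choose $R$ with $B\cap Z\subseteq Z_R$, and a bound $D$ on the distances between restart points. Theorem~\ref{thm:sharp} gives $\alpha>0$ such that $d(z^{n,0})\le\mu_n/\alpha$ for all $n\ge1$.

By Lemma~\ref{lem:pdhg}(ii), the left side of \eqref{eq:restart} is at most $C\mu_n/(\alpha t)$. So each outer loop $n\ge1$ ends within $t^*=\lceil2C/\alpha\rceil$ iterations. The same lemma gives $\mu_1\le C\,d(z^{0,0})$, and therefore
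\[
d(z^{n,0})\le\frac{\mu_n}{\alpha}\le\frac{2^{1-n}\mu_1}{\alpha}\le2^{-n}\,t^*\,d(z^{0,0}).
\]
This is at most $\varepsilon$ for $n=1+\lfloor\log_2(1+t^*d(z^{0,0})/\varepsilon)\rfloor$, and computing $z^{n,0}$ takes at most $t_0+(n-1)t^*$ iterations.
\end{proof}

\subsection{Extensions}\label{app:ext}

The proof of Theorem~\ref{thm:main} is complete. We record three further consequences of the argument.

\medskip
\noindent\textbf{The largest step-sizes.} Theorem~\ref{thm:main} also holds when $\eta\tau\|G\|_2^2=1$. Now $\|\cdot\|_M$ is only a seminorm, but \eqref{eq:sum} and Lemma~\ref{lem:pdhg}(i) are unchanged. To bound $r$ in Lemma~\ref{lem:pdhg}, and to keep the restart points bounded, it is enough to have a constant $a$ with
\[
\|\bar z^t-z^*\|\le a\|z^0-z^*\|_M .
\]
Write $Mz=(w_1,w_2)$. Then \eqref{eq:pdhg} reads $x^+=\proj_X(\eta(w_1-p))$ and $y^+=\proj_Y(\tau(w_2-h+2Gx^+))$, so $z^+$ is a Lipschitz function of $Mz$. Saddle points are fixed by \eqref{eq:pdhg}, and $\|Mz\|_2\le\|M\|_2^{1/2}\|z\|_M$. Hence there is $a$ with $\|z^i-z^*\|\le a\|z^{i-1}-z^*\|_M\le a\|z^0-z^*\|_M$ for all $i\ge1$. Averaging gives the claim.

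\medskip
\noindent\textbf{Polyhedral domains.} Both theorems hold for any polyhedra $X$ and $Y$ such that \eqref{eq:pd} has a saddle point. Take $Z_R=Z\cap[-R,R]^{W+L}$. For each vertex $v$ of $Z_{R+1}$, use the polytope
\[
P=\{z\in Z_R:\ \Delta(z,v)\ge\Delta(z,w)\text{ for every vertex $w$ of }Z_{R+1}\}.
\]
These polytopes cover $Z_R$, and the rest of the proof is the same.

\medskip
\noindent\textbf{An explicit constant.} Return to the setting of Theorem~\ref{thm:main}. Suppose that $G$, $h$ and $p$ are integral, and that $\delta\ge1$ bounds the absolute value of every subdeterminant of $G$. Start in $Z$ and use the norm $\|\cdot\|_M$, so that $C=4$. Let $R$ be a positive integer with $B\cap Z\subseteq Z_R$, and let $D$ be the diameter of $Z_{R+1}$. Then Theorem~\ref{thm:main} holds with
\[
t^*=\lceil8\delta^2D^2\rceil .
\]
To see this, note that $Z_R$ contains $z^*$ and all the restart points. So $D$ bounds the distances between restart points, and $d\le D$ on $Z_R$. Each $P$ in the proof of Theorem~\ref{thm:sharp} is the product of a polytope in $x$ and a polytope in $y$. These are defined by rows of $\pm I$ together with rows of $\pm G$ or $\pm G^\top$ respectively, with integer right-hand sides. By Cramer's rule, at a vertex $(x,y)$ of $P$, each of $x$ and $y$ has a common denominator of at most $\delta$. The function $\Delta(\cdot,v)$ has integer coefficients, so its positive values at vertices are at least $\delta^{-2}$. Thus \eqref{eq:vertex} holds with $c=1/(\delta^2D)$, which gives $\alpha=1/(\delta D)^2$.

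\end{document}
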